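# Training with Top-$k$ Tensor Operations: Guarantees for the Exact Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-$k$ column-row sampling trains a network using only the largest terms of its matrix products, in both passes, and then evaluates it with exact operations. We prove guarantees for this exact network without assuming that the approximation is accurate.

Our main result concerns infinitely wide two-layer networks with smooth homogeneous neurons, nonvanishing activations and Gaussian initialization, trained by SGD with weight decay on a convex Lipschitz loss. Whenever the training signal converges, the exact network is globally optimal on average over time, up to an error that is exponentially small in the batch size. The bound does not depend on the sampling ratio. Examples show that top-$k$ training can fail with batch size one, and at finite width even with large batches.

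For deep networks of finite width, we analyze selection by weight norms or by cached activation norms. With weight decay, the discarded weights vanish geometrically. For smooth losses, bounded iterates and activations that vanish at zero, the exact objective then converges to stationarity at the usual SGD rate.

## 1 Introduction

Sampling the terms of a matrix product is a simple way to make training cheaper. Adelman, Levy, Hakimi and Silberstein [1] applied it throughout neural networks. They proved that unbiased sampling in the backward pass preserves the convergence guarantees of SGD.

Their best results, however, came from a different method. *TopK-CRS* deterministically keeps the column-row pairs with the largest norm products, does not rescale them, and uses the same pairs in both passes. Testing uses exact products. They left the gap between their theory and this method open.

Two questions arise. Does top-$k$ training minimize anything? And why should the exact network, which is never run during training, be any good? The sampled gradient is biased, the selection is discontinuous, and a constant fraction of every product may be discarded.

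We find that weight decay removes the discarded terms. A neuron grows in proportion to its correlation with the residual, which we call its *reward*, and shrinks at the weight decay rate $\lambda$. Very large neurons are never dropped. In an infinitely wide network they exist in every direction, so no direction can keep a reward above $\lambda$. A neuron that is sometimes dropped collects only part of this reward but pays the full decay. It can compensate only by being dropped on batches where its reward would have been negative, and such batches are exponentially rare.

Our contributions are as follows:

- For two-layer homogeneous networks of any width, we bound the exact objective and the train-test gap by a term exponentially small in the batch size and a regret term (Theorem 1).
- For infinitely wide smooth networks with nonvanishing activations, we show that the regret is zero whenever the training signal converges. This gives global near-optimality for unmodified TopK-CRS at every sampling ratio (Theorem 2).
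- We show that neither term in Theorem 1 can be omitted (Proposition 2).
- For smooth deep networks with bounded iterates, we prove the $O(T^{-1/2})$ rate for the exact objective under top-$k$-weights and a cached variant of TopK-CRS (Theorem 3).

## 2 Related work

### 2.1 Training with approximate products

**Unbiased sampling [1, 2, 3].** These analyses keep the forward pass exact and control the additional gradient variance.

**Masked and sparse training [4–8].** Top-KAST [4] is a close relative of selection by weight norms. Convergence analyses of masked training [5, 6] carry the perturbation caused by the mask as an error term or as an assumption. Recent analyses of top-$k$ routing [7] and compressed hard thresholding [8] similarly depend on the discarded part. We prove that training makes this part small.

**Activation sparsity [9, 10].** These works study the error of magnitude-based selection at fixed weights.

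**Dropout [11, 12].** Convergence results and mean-field limits are known for masks drawn independently of the weights and data. Top-$k$ masks depend on both.

### 2.2 Global convergence in wide networks

Chizat and Bach [13] proved that if the exact gradient flow of an infinitely wide homogeneous two-layer network converges, its limit is globally optimal. Wojtowytsch [14] weakened the hypothesis to convergence of the potential that drives the neurons. Our proof of Theorem 2 adapts their escape argument, including its use of Sard's theorem. We also use the convex formulation of wide networks [15] and the averaging windows of Kushner and Clark [16].

Two steps are new. We run the escape argument on neurons too large to be dropped, which requires no descent property. We then use duality and batch concentration to pass from the sampled network to the exact one.

## 3 Top-$k$ Training of Two-Layer Networks

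Let the neurons be indexed by a probability space $(I,\pi)$. A network of width $n$ corresponds to the uniform measure on $n$ points. A neuron $\theta\in\mathbb R^p$, $p\ge2$, has mass $m=|\theta|^2/2$ and direction $\omega=\theta/|\theta|$. Its contribution to the output, which may be a vector, is

$$\phi(\theta,x)=m\,\psi(\omega,x).$$

The exact network, its total mass and the exact objective at step $t$ are

$$f_t(x)=\int\phi(\theta_t,x)\,d\pi,\qquad M_t=\int m_t\,d\pi,\qquad F_t=\mathbb E\,\ell(f_t(x),y)+\lambda M_t .$$

**TopK-CRS.** Each step draws $B$ independent examples. Write $\hat{\mathbb E}$ for the average over this batch. The score of a neuron is

$$s=\big(\hat{\mathbb E}|\phi(\theta_t,x)|^2\big)^{1/2}.$$

When $\phi$ is an outgoing weight vector times a scalar activation, this is the norm product of [1], up to a common factor.

Let $\chi_t\in\{0,1\}$ mark the fraction $\rho=k/n\in(0,1]$ of neurons with the highest scores, with ties broken by a fixed order. The sampled network, its residual and the reward of a direction are

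$$\hat f_t=\int\chi_t\,\phi(\theta_t,\cdot)\,d\pi,\qquad r_t=-\nabla_f\ell(\hat f_t(x),y),\qquad G_t(\omega)=\hat{\mathbb E}\,[r_t\cdot\psi(\omega,x)].$$

With $\Phi_t(\theta)=m\,G_t(\omega)$, each neuron is updated by

$$\theta_{t+1}=(1-\eta_t\lambda)\theta_t+\eta_t\chi_t\nabla\Phi_t(\theta_t).\tag{1}$$

This is SGD with weight decay in the mean-field scaling, with gradients passed to the selected neurons only.

**Assumption 1.**

1. Inputs lie in a compact set $\mathcal X$. The map $\psi$ is continuous, with $|\psi|\le1$. The derivative used in training satisfies $D\phi\,\theta=2\phi$ and $\|D\phi\|\le C|\theta|$.
2. The loss is nonnegative, and is convex, $C^1$ and $\Lambda$-Lipschitz in $f$. Also $\ell(0,y)\le\ell_0$.
3. We have $\lambda>0$ and $M_0<\infty$. The step sizes are positive and deterministic, with $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. They are bounded by a small constant depending on $\phi,\Lambda,\lambda$.

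ReLU neurons $\phi=a\,(w^\top x)_+$, with $\theta=(a,w)$ and $|x|\le1$, satisfy the first condition.

Let $F^*$ be the minimum of the exact objective over networks of all widths, including infinite ones. Let $f^*$ attain it, and put $r^*=-\nabla_f\ell(f^*(x),y)$. Define

$$\kappa=\frac1\lambda\sup_{\omega,x}\big|\mathbb E[r^*\mid x]\cdot\psi(\omega,x)\big|\le\frac\Lambda\lambda,\qquad \delta_B=\frac{4\kappa^2}{B}\,e^{-B/(8\kappa^2)},$$

with $\delta_B=0$ if $\kappa=0$. Only the conditional mean of the optimal residual enters $\kappa$.

The sampled objective and the dropped mass are

$$J_t=\hat{\mathbb E}\,\ell(\hat f_t(x),y)+\lambda M_t,\qquad D_t=\int(1-\chi_t)\,m_t\,d\pi .$$

The dropped mass bounds the train-test gap, since $|f_t(x)-\hat f_t(x)|\le D_t$ for every $x$.

We write $\langle X\rangle_T=\sum_{t<T}\eta_tX_t\big/\sum_{t<T}\eta_t$ for time averages. The *regret* of a run is

$$R=\limsup_{T\to\infty}\ \sup_\omega\Big(\frac{\langle G(\omega)\rangle_T}{\lambda}-1\Big)_+ .$$

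**Theorem 1.** *Under Assumption 1, for any width and sampling ratio, let $\Delta=2R+(1+R)\delta_B$. Almost surely,*

$$\limsup_T\langle J\rangle_T\le(1+R)F^*,\qquad \limsup_T\langle D\rangle_T\le\frac{\Delta}{\lambda}F^*,$$

$$\limsup_T\langle F\rangle_T\le\Big(1+R+\frac{\Lambda\Delta}{\lambda}\Big)F^*.$$

## 4 Global Optimality at Infinite Width

We now take $(I,\pi)$ to be $\mathbb R^p$ with the standard Gaussian measure, and start each neuron at its index.

**Assumption 2.** Each $\psi(\cdot,x)$ is $C^\infty$, with derivatives of each order bounded uniformly in $x$. There is a closed null subset $Z$ of the sphere such that, for every $x$, $\psi(\omega,x)=0$ if and only if $\omega\in Z$.

An example is $\phi=a\,|\theta|\,\sigma(w^\top x/|\theta|)$, where $\sigma$ is a suitably scaled softplus and $Z=\{a=0\}$. This is a homogeneous smoothing of the ReLU neuron.

For $h>0$, let $G_{t,h}$ be the $\eta$-weighted average of $G_t,G_{t+1},\dots$ over the shortest window whose step sizes sum to at least $h$. We say that a run **settles** if there is a function $g$ such that

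$$G_{t,h}(\omega)\to g(\omega)\quad\text{as }t\to\infty,\qquad\text{for all }h>0\text{ and all }\omega .$$

This requires no convergence of the weights or masks. It holds almost surely on runs where the expected reward given the past converges for every $\omega$. It plays the role of the convergence hypotheses in [13, 14].

**Theorem 2.** *Under Assumptions 1 and 2, consider the infinitely wide network with Gaussian initialization, any $\rho\in(0,1]$ and any $B\ge1$. Every run that settles has $R=0$. Hence almost every such run satisfies $\limsup_T\langle J\rangle_T\le F^*$ and*

$$\limsup_T\langle D\rangle_T\le\frac{\delta_B}{\lambda}F^*,\qquad \limsup_T\langle F\rangle_T\le\Big(1+\frac{\Lambda\,\delta_B}{\lambda}\Big)F^*.$$

Thus the sampled objective is at most the global optimum of exact training, at every batch size. The exact network is within a factor $1+\varepsilon$ of that optimum once $B\ge8\kappa^2\max\{1,\log(\Lambda/(\lambda\varepsilon))\}$. If $F_t$ converges, its limit obeys the same bound.

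The following proposition connects this process to finite networks.

**Proposition 1.** *Under Assumptions 1 and 2, fix the sequence of batches. Initialize $n$ neurons independently from the Gaussian measure and let $k=\lceil\rho n\rceil$. For each fixed $t$, the quantities $F_t$ and $D_t$ converge in probability to their infinite-width values as $n\to\infty$.*

## 5 When Top-$k$ Training Fails

Both terms in Theorem 1 reflect real failures. In the following examples the labels are $\pm1$, and the loss is the Huber loss that equals $\frac12(f-y)^2$ for $|f-y|\le2$. The zero network has loss $1/2$.

**Proposition 2.** *Consider ReLU networks with $n=2$, $k=1$ and two equally likely examples. For every $\varepsilon>0$ and each case below, there are data, a weight decay, an initialization and step sizes with the following properties. We have $F^*\le\varepsilon$, yet with probability at least $1/2$ training converges to weights whose exact loss is at least $1/2-\varepsilon$.*

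*(a) $B=1$. On this event $R=0$.*

*(b) $B\ge3$ is any given odd number. Here $\kappa=\sqrt2$.*

Case (a) shows that the batch term is needed, and case (b) shows that the regret term is needed.

## 6 Top-$k$ Training of Deep Networks

We now consider finite networks of any depth $L$:

$$a_0=x,\qquad a_l=\sigma(W_la_{l-1})\quad(1\le l<L),\qquad f(x)=W_La_{L-1}.$$

Let $\theta$ collect all the weights, and let $\mathcal L\ge0$ be the expected loss. The exact objective is $F=\mathcal L+\frac\lambda2|\theta|^2$, with $\lambda>0$.

A hidden channel has an incoming row and an outgoing column. Its score is the norm of its outgoing column times a number $c\in[c_-,c_+]$, where $c_->0$. This number may depend on previous steps in any way, but it is not changed by a step in which the channel is dropped. Each hidden layer keeps a fixed number of channels with the highest scores. Two rules have this form:

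- **Top-$k$-weights** [1], where $c=1$.
- **Cached TopK-CRS**, where $c$ is the channel's activation norm on the last batch for which it was kept, clipped to $[c_-,c_+]$. Initial values in this range are arbitrary.

Let $P_t$ set the outgoing columns of the dropped channels to zero. The sampled network has weights $P_t\theta_t$. With $\hat{\mathcal L}_t$ the loss on a fresh batch, the update is

$$\theta_{t+1}=(1-\eta\lambda)\theta_t-\eta P_t\nabla\hat{\mathcal L}_t(P_t\theta_t).$$

**Theorem 3.** *Let $0<\eta\lambda\le1$ and $\Gamma=(c_+/c_-)|\theta_0|$.*

*(i) For any loss and any sequence of batches,*

$$|\theta_t-P_t\theta_t|\le\Gamma(1-\eta\lambda)^t .$$

*(ii) Assume also that $\sigma(0)=0$, and that the iterates stay in a ball about the origin on which $\nabla\mathcal L$ is $\beta$-Lipschitz. Assume that on this ball the batch gradients are unbiased with variance at most $v^2$. If $\eta\le1/(2\beta+2\lambda)$, then*

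$$\frac1T\sum_{t<T}\mathbb E|\nabla F(\theta_t)|^2\le2\Big(1+\frac\beta\lambda\Big)^2\left[\frac{2F(\theta_0)+9\beta^2\Gamma^2/\lambda}{\eta T}+\eta(\beta+\lambda)v^2\right].$$

Taking $\eta$ of order $T^{-1/2}$ gives the standard nonconvex SGD rate [17], with constants that do not depend on the number of channels kept. This extends the backward-only guarantee of [1] to biased sampling in both passes.

Part (i) also identifies what these rules compute. The exact network converges to its own pruned version, so top-$k$-weights with weight decay is a structured pruning method. Accordingly, the stationary points in part (ii) may be saddle points of the full network.

## 7 Conclusion

In the settings above, weight decay makes the exact network agree with its top-$k$ approximation. For unmodified TopK-CRS this happens through competition between neurons, and the remaining error is governed by the batch size.

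Several questions remain open. Theorem 2 assumes that training settles, and Proposition 1 gives no quantitative width. We do not treat momentum, normalization layers, or deep networks ranked by their current activations. We also do not show that top-$k$ training improves on training a narrower network.

# Appendices

## A Proofs

Write $\mathbb E_t$ for expectation given the batches before step $t$. Suppose $X_t$ is uniformly bounded and determined by the batches up to step $t$. Then $\sum_t\eta_t(X_t-\mathbb E_tX_t)$ is an $L^2$-bounded martingale, so it converges almost surely. In particular,

$$\langle X\rangle_T-\langle\mathbb E_tX_t\rangle_T\to0\quad\text{almost surely}.\tag{2}$$

### A.1 Proofs for Section 3 - Two-Layer Networks

**Lemma 1.** *Let $A_t=\hat{\mathbb E}[r_t\cdot\hat f_t]$. On every run,*

$$M_t\le\bar M:=\max\{M_0,\,2\ell_0/\lambda\},\qquad\langle A-\lambda M\rangle_T\to0 .$$

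*Proof.* We have $\theta\cdot\nabla\Phi_t=2\Phi_t$ and $|\nabla\Phi_t|\le C\Lambda|\theta|$. Also $A_t=\int\chi_t\Phi_t(\theta_t)\,d\pi$. Squaring (1) and integrating gives

$$M_{t+1}=M_t+2\eta_t(A_t-\lambda M_t)+e_t,\qquad 0\le e_t\le C'\eta_t^2M_t .$$

Convexity gives $\ell(0,y)\ge\ell(\hat f_t,y)+r_t\cdot\hat f_t$, so $A_t\le\ell_0$. For small steps it follows that

$$M_{t+1}\le(1-\eta_t\lambda)M_t+2\eta_t\ell_0,$$

which proves the first claim. For the second, sum the displayed identity and divide by $\sum_{t<T}\eta_t$. ∎

**Proof of Theorem 1.** Every network has the form $\int\psi(\omega,\cdot)\,d\nu$ for a finite nonnegative measure $\nu$ on the sphere, whose total mass is $M$. The objective is weakly continuous in $\nu$ and is at least $\lambda M$. Hence a minimizer $\nu^*$ exists. Let $M^*$ be its mass.

Differentiating with respect to adding an atom, and with respect to rescaling $\nu^*$, gives

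$$\mathbb E[r^*\cdot\psi(\omega,x)]\le\lambda\quad\text{for all }\omega,\qquad \mathbb E[r^*\cdot f^*]=\lambda M^*.\tag{3}$$

By Lemma 1, all the quantities to which we apply (2) are bounded.

*Upper bound on the sampled objective.* Convexity at $\hat f_t$ gives

$$J_t\le\hat{\mathbb E}\,\ell(f^*,y)+\int G_t\,d\nu^*-(A_t-\lambda M_t).$$

Average over time, and use (2), Lemma 1 and the definition of $R$:

$$\limsup_T\langle J\rangle_T\le\mathbb E\,\ell(f^*,y)+(1+R)\lambda M^*\le(1+R)F^*.\tag{4}$$

Since $\ell\ge0$, the same bound holds for $\limsup_T\lambda\langle M\rangle_T$.

*Lower bound on the sampled objective.* Convexity at $f^*$ and (3) give

$$\mathbb E_tJ_t\ge F^*+\lambda M_t-\mathbb E_t\,\hat{\mathbb E}[r^*\cdot\hat f_t].\tag{5}$$

The mask does not depend on the current labels. We may therefore replace $r^*$ by $\mathbb E[r^*\mid x]$ in the last term. That term becomes $\mathbb E_t\int\chi_tm_tX(\omega_t)\,d\pi$, where

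$$X(\omega)=\hat{\mathbb E}\big[\mathbb E[r^*\mid x]\cdot\psi(\omega,x)\big].$$

Put $Y=X-\mathbb EX$. By (3), $X\le Y+\lambda$. So for either value of $\chi\in\{0,1\}$,

$$\chi X\le(Y+\lambda)-(1-\chi)(Y+\lambda)\le Y+\lambda-\frac\lambda2(1-\chi)+\Big(-Y-\frac\lambda2\Big)_+ .\tag{6}$$

This inequality holds however the mask depends on the inputs.

For fixed $\omega$, the variable $X$ is an average of $B$ independent variables in $[-\kappa\lambda,\kappa\lambda]$. Hoeffding's inequality gives

$$\mathbb E\Big(-Y-\frac\lambda2\Big)_+\le\int_{\lambda/2}^\infty e^{-Bu^2/(2\kappa^2\lambda^2)}\,du\le\frac\lambda2\,\delta_B .$$

The masses and directions are fixed before the batch is drawn. Multiply (6) by $m_t$, integrate, and substitute into (5):

$$\mathbb E_tJ_t\ge F^*+\frac\lambda2\,\mathbb E_tD_t-\frac\lambda2\,\delta_BM_t .\tag{7}$$

*Combining the bounds.* Equations (2), (4) and (7) give

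$$\frac\lambda2\limsup_T\langle D\rangle_T\le RF^*+\frac{\delta_B}2(1+R)F^*,$$

which is the bound on the dropped mass. Finally, the Lipschitz property of the loss gives $F_t\le\mathbb E_tJ_t+\Lambda\,\mathbb E_tD_t$. Averaging this inequality proves the last claim. ∎

### A.2 Proofs for Section 4 - Infinite Width

Under Assumption 2, the functions $G_t$ are uniformly bounded in $C^j$ for every $j$.

We first check the sufficient condition for settling stated in Section 4. Apply the martingale convergence preceding (2) to $G_t(\omega)$ for a countable dense set of directions. By equicontinuity, the window averages of $G_t-\mathbb E_tG_t$ tend to zero uniformly, almost surely. So convergence of $\mathbb E_tG_t$ implies settling.

**Lemma 2.** *For every compact set $K$ of directions disjoint from $Z$, there is $m_K<\infty$ such that any neuron with $\omega_t\in K$ and $m_t>m_K$ is selected.*

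*Proof.* Let $\psi_K=\min_{K\times\mathcal X}|\psi|>0$ and $m_K=\bar M/(\rho\psi_K)$. Such a neuron has score greater than $\bar M/\rho$. If it were dropped, every selected neuron would also have score greater than $\bar M/\rho$. Then $\int s\,d\pi>\bar M$, which contradicts $s\le m$ and Lemma 1. ∎

Let

$$H_t(\theta)=\theta+\eta_t\big(\nabla\Phi_t(\theta)-\lambda\theta\big)$$

be the update of a selected neuron. The map $\nabla\Phi_t$ is positively 1-homogeneous and uniformly Lipschitz. For small steps, $H_t$ is therefore a positively homogeneous bi-Lipschitz bijection of $\mathbb R^p$. It induces a homeomorphism of the sphere.

**Lemma 3.** *For every $t$, every nonempty open set $U$ of directions and every $m'<\infty$, the neurons with $\omega_t\in U$ and $m_t>m'$ have positive measure.*

*Proof.* Consider the initial directions that $H_{t-1}\circ\dots\circ H_0$ sends into $U$. They form a nonempty open set. Remove those whose trajectories under these maps meet $Z$ at one of the steps $0,\dots,t-1$. The removed set is a finite union of closed nowhere dense sets, so the remainder contains a closed ball $V$.

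The trajectories from $V$ stay in a compact set disjoint from $Z$ during these steps. By homogeneity, their masses are at least a fixed positive multiple of the initial mass. By Lemma 2 and induction, a neuron that starts with direction in $V$ and sufficiently large mass is selected at all these steps. It ends in $U$ with mass above $m'$. Such neurons have positive Gaussian measure. ∎

**Proof of Theorem 2.** Fix a run that settles. The window averages are bounded in every $C^j$ and converge pointwise. By the Arzelà–Ascoli theorem, $g$ is smooth and $G_{t,h}\to g$ in $C^1$. Splitting time into consecutive windows shows that $\langle G\rangle_T\to g$ uniformly. It therefore suffices to prove $\max g\le\lambda$.

Suppose instead that $\max g>\lambda$. By Sard's theorem, $g$ has a regular value $c\in(\lambda,\max g)$. Choose $\delta\in(0,c-\lambda)$ such that

$$|\nabla g|\ge\delta\quad\text{wherever }|g-c|\le\delta .$$

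Here gradients are taken on the sphere. The set $K=\{g\ge c-\delta\}$ is compact. It is disjoint from $Z$, because $g=0$ on $Z$.

We have $\nabla\Phi_t(\theta)=|\theta|\big(G_t(\omega)\,\omega+\frac12\nabla G_t(\omega)\big)$. One application of $H_t$ therefore gives

$$\omega'=\omega+\frac{\eta_t}2\nabla G_t(\omega)+O(\eta_t^2),\qquad \log m'=\log m+2\eta_t\big(G_t(\omega)-\lambda\big)+O(\eta_t^2).$$

Apply these maps throughout the window of length $h$ that begins at $t$, starting from $(m,\omega)$. For large $t$, the direction and log-mass move by $O(h)$ during the window. We may thus evaluate every $G_s$ and $\nabla G_s$ at the initial direction, at a total cost of $O(h^2)$. The endpoint $(m^+,\omega^+)$ satisfies

$$g(\omega^+)-g(\omega)=\frac h2|\nabla g(\omega)|^2+O(h^2)+o(1),\tag{8}$$

$$\log m^+-\log m=2h\big(g(\omega)-\lambda\big)+O(h^2)+o(1).\tag{9}$$

All these estimates are uniform in the starting point, and $o(1)$ refers to $t\to\infty$ with $h$ fixed.

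Choose $h$ small, and then $t_0$ large, so that in every window beginning at $t\ge t_0$:

- $g$ changes along the trajectory by at most $\delta$, and the log-mass by at most $1$;
- the errors in (8) and (9) are at most $h\delta^2/2$ and $h(c-\lambda)$, respectively.

Consider a neuron that begins such a window with $g(\omega)\ge c$ and $m>e\,m_K$. Its trajectory under the maps $H_s$ stays in $K$ with mass above $m_K$. By Lemma 2 it is selected throughout, so this is its true trajectory.

At the end of the window it still has $g\ge c$. If it began with $g\ge c+\delta$, this follows from the first bullet. Otherwise it follows from (8). By (9), its log-mass has increased by at least $h(c-\lambda)$.

The same conditions therefore hold at the start of the next window. By induction, the neuron's mass tends to infinity along the window endpoints. Lemma 3 provides a set of positive measure of such neurons at time $t_0$. Fatou's lemma then contradicts $M_t\le\bar M$.

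Hence $R=0$, and Theorem 1 gives the remaining claims. ∎

**Proof of Proposition 1.** At infinite width, each step applies to every neuron either $H_t$ or multiplication by $1-\eta_t\lambda$. Both maps are bi-Lipschitz, so the law of $\theta_t$ is absolutely continuous.

A positive level set of the score meets each ray at most once, and the zero level set is the cone over $Z$. Thus the score has no atoms. Up to a null set, the selected neurons are those with $s>\tau$, for some threshold $\tau$.

Couple each of the $n$ neurons to the infinite-width trajectory with the same initial value. These reference trajectories are independent and square-integrable. We show by induction that the mean squared distance to them tends to zero in probability.

Assume this holds at step $t$. Since

$$|s(\theta)-s(\theta')|\le C(|\theta|+|\theta'|)\,|\theta-\theta'|,$$

the mean absolute difference between the two sets of scores tends to zero. The reference scores have no atom at $\tau$, and the fraction above $\tau$ tends to $\rho$. Hence the fraction of neurons on which the two masks disagree tends to zero.

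Square-integrability and the law of large numbers now give convergence of $F_t$, $D_t$ and the sampled outputs. The residuals converge because $\nabla_f\ell$ is continuous. Finally, $\nabla\Phi_t$ is Lipschitz in $\theta$ and linear in the residuals, so (1) gives the induction hypothesis at step $t+1$. ∎

### A.3 Proofs for Section 5 - Failure of Top-$k$ Training

**Proof of Proposition 2.** By homogeneity, we may rescale the neurons so that the network is their sum and the penalty is $\lambda(m_1+m_2)$.

We first give a local convergence argument. Suppose that at a state $\theta^\circ$ the scores differ on every possible batch, and the selected ReLU is strictly active on that batch. Near $\theta^\circ$ the masks are then a fixed function of the batch. So (1) is SGD on a smooth objective.

In both examples this objective is a sum over the two neurons of terms

$$Q(u)+\frac\lambda2(a^2+|w|^2),\qquad u=|a|w,$$

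with $Q$ a convex quadratic. Write $|a|=e^z|u|^{1/2}$ and $w=e^{-z}u/|u|^{1/2}$. The term becomes $Q(u)+\lambda|u|\cosh2z$. A nonzero minimizer has $z=0$, and its Hessian is positive definite if $Q$ is strictly convex in the direction $u$.

Let $\theta^\circ$ consist of such minimizers. In a small ball about it,

$$\mathbb E_t|\theta_{t+1}-\theta^\circ|^2\le(1-c\eta_t)|\theta_t-\theta^\circ|^2+C\eta_t^2 .$$

Start at $\theta^\circ$ and stop on leaving the ball. The stopped process

$$|\theta_t-\theta^\circ|^2+C\sum_{s\ge t}\eta_s^2$$

is a nonnegative supermartingale. If $\sum\eta_t^2$ is small enough, the maximal inequality bounds the exit probability by $1/2$. On the remaining event, $|\theta_t-\theta^\circ|^2$ converges and $\sum\eta_t|\theta_t-\theta^\circ|^2<\infty$ almost surely. Hence $\theta_t\to\theta^\circ$.

*(a)* Take unit vectors with $x_1^\top x_2=\gamma\in[1/2,1)$ and labels $+1,-1$. Give the two neurons output signs $+$ and $-$, and put $u_i=(1-2\lambda)x_i$, with $\lambda<1/2$.

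On $x_i$, neuron $i$ has the larger score. Its quadratic is $Q(u)=\frac14(u^\top x_i-1)^2$, and $u_i$ minimizes $Q(u)+\lambda|u|$. So the local argument applies.

The exact network outputs $(1-\gamma)(1-2\lambda)y$, so its loss is at least $\gamma^2/2$. On the other hand, two neurons that are each orthogonal to one example interpolate the data. This gives $F^*\le2\lambda/\sqrt{1-\gamma^2}$. Take $\gamma$ close to $1$, and then $\lambda$ small.

The limiting sampled residuals are $\pm2\lambda$. The limiting average reward of $\omega=(\omega_a,\omega_w)$ is therefore

$$2\lambda\,\omega_a\big[(\omega_w^\top x_1)_+-(\omega_w^\top x_2)_+\big]\le\lambda|x_1-x_2|\le\lambda .$$

The convergence is uniform in $\omega$, so $R=0$.

*(b)* Take $x_1=e_1$ and $x_2=e_2$, both with label $1$, and give both neurons positive output signs. Let $N_i$ count the copies of $x_i$ in the batch, and put

$$p_i=\mathbb E\Big[\frac{N_i}B\,\mathbf 1\{N_1>N_2\}\Big],\qquad p_1>p_2>0 .$$

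Let $u=(\alpha_1,\alpha_2)$ minimize $\sum_i\frac{p_i}2(\alpha_i-1)^2+\lambda|u|$. For small $\lambda$,

$$\alpha_i=\frac{p_i}{p_i+\lambda/|u|}.$$

So $\alpha_1>\alpha_2>0$, and both tend to $1$ as $\lambda\to0$.

Give the first neuron the vector $(\alpha_1,\alpha_2)$ and the second $(\alpha_2,\alpha_1)$. The difference of their squared scores is $(N_1-N_2)(\alpha_1^2-\alpha_2^2)/B$. Since $B$ is odd, the majority example decides the mask, and the local argument applies.

The exact network outputs $\alpha_1+\alpha_2\to2$, so its loss tends to $1/2$. A single neuron with $u=(1-\sqrt2\lambda)(1,1)$ has residual $\sqrt2\lambda$ and satisfies (3), so by convexity it is optimal. This gives $F^*\le\sqrt2\lambda$ and $\kappa=\sqrt2$. ∎

### A.4 Proofs for Section 6 - Deep Networks

**Proof of Theorem 3.** *(i)* Let $\Psi_t$ be the sum of the squared scores of all channels dropped at step $t$. That step multiplies each of these scores by $1-\eta\lambda$. In each layer, the channels dropped next have the smallest sum of squared scores among all sets of their size. Hence

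$$\Psi_{t+1}\le(1-\eta\lambda)^2\Psi_t .$$

The claim follows from $c_-^2|\theta_t-P_t\theta_t|^2\le\Psi_t$ and $\Psi_0\le c_+^2|\theta_0|^2$.

*(ii)* Fix a step and omit its index. Put $\bar\theta=P\theta$ and $\epsilon=|\theta-\bar\theta|$. The mask is chosen before the batch is drawn, so the expected update is $-\eta d$, where

$$d=P\nabla\mathcal L(\bar\theta)+\lambda\theta .$$

Let $P'$ set the incoming rows of the dropped channels to zero. The maps $P$ and $P'$ are commuting coordinate projections, so $\bar\theta$ and $P'\bar\theta$ lie in the ball.

At $\bar\theta$, the dropped channels have zero outgoing weights. Thus $(I-P')\nabla\mathcal L(\bar\theta)=0$, which gives $P(I-P')d=\lambda(I-P')\bar\theta$. Therefore

$$|\bar\theta-P'\bar\theta|\le|d|/\lambda .$$

At $P'\bar\theta$, the dropped channels have activation $\sigma(0)=0$. Thus $(I-P)\nabla\mathcal L(P'\bar\theta)=0$. By smoothness,

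$$|(I-P)\nabla\mathcal L(\bar\theta)|\le\frac\beta\lambda|d| .\tag{10}$$

Now write

$$\nabla F(\theta)-d=\big[\nabla\mathcal L(\theta)-\nabla\mathcal L(\bar\theta)\big]+(I-P)\nabla\mathcal L(\bar\theta).$$

The bracket has norm at most $\beta\epsilon$, and $|(I-P)d|=\lambda\epsilon$. Together with (10), this gives

$$|\nabla F(\theta)|\le\Big(1+\frac\beta\lambda\Big)|d|+\beta\epsilon,\tag{11}$$

$$\nabla F(\theta)\cdot d\ge|d|^2-2\beta\epsilon|d|\ge\frac34|d|^2-4\beta^2\epsilon^2 .$$

The function $F$ is $(\beta+\lambda)$-smooth on the ball, and $\eta(\beta+\lambda)\le1/2$. Hence

$$\mathbb E_tF(\theta_{t+1})\le F(\theta_t)-\frac\eta2|d_t|^2+4\eta\beta^2\epsilon_t^2+\frac{\eta^2(\beta+\lambda)v^2}2 .$$

Part (i) gives $\sum_t\eta\,\epsilon_t^2\le\Gamma^2/\lambda$. Summing over $t$ and using $F\ge0$, we obtain

$$\frac1T\sum_{t<T}\mathbb E|d_t|^2\le\frac{2F(\theta_0)+8\beta^2\Gamma^2/\lambda}{\eta T}+\eta(\beta+\lambda)v^2 .$$

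Squaring (11) and using the same bound on $\sum_t\eta\,\epsilon_t^2$ completes the proof. ∎
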